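# Bisection Constraint Search: Exact Best Subset Selection in Classical Subexponential Time for Structured Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantum search finds the subset of $p$ predictors with the smallest BIC in about $2^{p/2}$ steps, which is regarded as a quadratic advantage over classical computing. We show that the comparison is reversed in a broad class of regression models. We give a classical algorithm that, with probability tending to one, returns the exact BIC minimizer in time $2^{O(p\log\log p/\sqrt{\log p})}$.

The result covers linear regression with Gaussian errors and arbitrary coefficients, and logistic regression with bounded signal variance. It assumes Gaussian predictors and a sample size between $p^{1+c}$ and a power of $p$. The covariance consists of at most $p^{2/3}$ factors plus a well-conditioned part that is, or whose inverse is, sparse, Toeplitz, or supported on known overlapping modules. The coefficients need no sparsity or minimum-signal condition.

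The algorithm uses the constraint solver behind the recent refutation of the Exponential Time Hypothesis to locate the optimum approximately. Exactness comes from a theorem that sampling noise leaves only subexponentially many nearly optimal subsets. For a well-conditioned covariance with no structure, we obtain subexponential time at all but a vanishing proportion of sample sizes on the logarithmic scale. Under the randomized Satisfiability Hypothesis, the exponent in the main result cannot be lowered to $p^{1-c}$. All results are asymptotic.

**KEYWORDS:** Bayesian information criterion; Constraint satisfaction; Grover's algorithm; Quantum advantage; Variable selection

## 1. Introduction

Best subset selection is a leading candidate for a statistical task that quantum computers accelerate. Given $n$ observations on $p$ predictors, one seeks the set $\mathcal A\subseteq\{1,\dots,p\}$ minimizing

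$$\mathrm{BIC}(\mathcal A)=|\mathcal A|\log n-2\log L(\mathcal A),$$

where $L(\mathcal A)$ is the maximized likelihood. Motivated by marker selection in CITE-seq data, Ma et al. (2025) proposed bisection Grover's search (BGS) for linear and logistic regression. BGS searches the $D=2^p$ subsets in expected time $O(\sqrt D\log^3D)$; see also Dürr and Høyer (1996) and Zhong et al. (2021). Ma et al. ask which statistical problems benefit from a quantum computer, and they offer this one as an example. Their classical benchmark is exhaustive search.

In this article, we show that a classical computer solves the same problem exactly in time $D^{o(1)}$, with high probability, for Gaussian designs with standard kinds of dependence and $p^{1+c}\le n\le p^{O(1)}$. Assumptions (A1) and (A2) in Section 2 give the precise class. On this class BGS is asymptotically slower than a classical algorithm.

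**Brief context and background.** Best subset selection is NP-hard (Natarajan 1995), and Gupte and Vaikuntanathan (2021) gave conditional lower bounds for adversarial data. Branch and bound often works well (Furnival and Wilson 1974; Bertsimas, King, and Mazumder 2016), but has no subexponential guarantee.

The existing fast guarantees are mainly of two kinds. The first assumes a sparse truth with large nonzero coefficients (Zhu et al. 2020). This excludes the difficult case, in which many coefficients lie near the selection threshold. The second needs a design that splits into small pieces, such as a tree or a band (Das and Kempe 2008; Del Pia, Dey, and Weismantel 2020). A typical sparse graph does not split in this way, and a sample covariance matrix is dense.

OpenAI (2026) and Anthropic (2026) recently found subexponential algorithms for sparse Boolean constraint problems. Jabal Ameli et al. (2026) extended them to linear objectives and to the traveling salesperson problem. These algorithms do not directly minimize BIC, which is a nonlinear function of the subset, defined through a continuous fit to a dense matrix. To our knowledge, no $2^{o(p)}$ algorithm was known in our setting, even for a well-conditioned population covariance of bounded degree.

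**Contributions.** The methodological contribution is bisection constraint search (BCS). It fits a compact approximation to the information matrix, lists all subsets that are nearly optimal for the approximation, and compares their exact BIC values.

The theoretical contribution is the proof that this list is short for every coefficient vector (Theorem 3.1), which gives the running time (Theorem 3.2). Theorem 3.3 removes the structural assumption at most sample sizes. Theorem 3.4 gives a conditional lower bound of $2^{p^{1-o(1)}}$ for our class.

Using noise to turn approximate optimization into exact optimization goes back to smoothed analysis (Beier and Vöcking 2006). There the approximation is fine enough to separate the best solution from the second best. Ours has an error almost linear in $p$, so we must count a much wider range of solutions. We do so by adding an independent perturbation, a device familiar from the study of Gaussian energy landscapes (Chatterjee 2014).

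## 2. Methods

### 2.1. Overview

Fix an integer $\kappa\ge2$. We use the following assumptions.

**(A1)** The sample size satisfies $p^{1+1/\kappa}\le n\le p^\kappa$. The pairs $(x_i,y_i)$ are iid with $x_i\sim N_p(0,\Sigma)$ and $\Sigma\succ0$. One of the following models holds and is the model fitted.

- *Linear:* $y_i\mid x_i\sim N(x_i^\top\beta^*,\sigma^2)$, with arbitrary unknown $\beta^*$ and $\sigma>0$.
- *Logistic:* $\mathbb P(y_i=1\mid x_i)=1/(1+e^{-x_i^\top\beta^*})$, with $\beta^{*\top}\Sigma\beta^*\le\kappa$.

**(A2)** For some $e\in\{1,-1\}$ we have $\Sigma=S^e+\Gamma\Gamma^\top$. The matrix $\Gamma$ has at most $p^{2/3}$ columns and $\|\Gamma\|_F^2\le\kappa p$. The symmetric matrix $S$ has eigenvalues in $[1/\kappa,\kappa]$ and is of one of three types.

- *Sparse:* each row has at most $\kappa$ nonzero entries, in unknown positions.
- *Modular:* there are $\kappa$ known partitions of the predictors into modules of size at most $p^{4/5}$, and $S_{ij}=0$ unless $i$ and $j$ share a module.
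- *Toeplitz:* $S_{ij}$ depends only on $|i-j|$.

The algorithm is told $\kappa$, $e$, the type, and any partitions. It is not told $S$ or $\Gamma$.

Constants depend only on $\kappa$, and $p$ is large. "With high probability" means with probability tending to one as $p\to\infty$, uniformly in the parameters. In the upper bounds, linear algebra on the data and maximum likelihood fits count as exact polynomial-time operations. We write

$$\|u\|_M^2=u^\top Mu,\qquad \zeta=(\log p)^{-5},\qquad \mathcal T_p=2^{O(p\log\log p/\sqrt{\log p})}.$$

We use the following result of OpenAI (2026) and Anthropic (2026), in the form stated by Jabal Ameli et al. (2026, Theorem 2.1). The *arity* of a constraint is the number of variables it reads.

**Lemma 2.1 (Constraint solver).** Consider constraints on $N$ Boolean variables, each evaluable in time $N^{O(1)}$. Suppose that every arity is at most $N^{9/10}$ and that the arities sum to $O(N)$. Then satisfiability can be decided in time $2^{O(N/\sqrt{\log N})}$.

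There are three difficulties in using this lemma. The information matrix has $p^2$ entries, whereas the total arity must be nearly linear in $p$. We can afford only $o(\sqrt{\log p})$ bits per coefficient, which is too coarse to rank competing models. Finally, we must show that few models are tied at this precision. Sections 2.2, 2.3, and 3 address these points in turn.

### 2.2. Approximating the Criterion

In the linear model, first divide the responses by $2^{\lfloor\log_2\hat\sigma\rfloor}$, where $n\hat\sigma^2$ is the residual sum of squares of the full model. This leaves BIC differences unchanged. With high probability the divisor is one of two numbers determined by $\sigma$. Treating each separately, we may assume $1/2\le\sigma\le4$.

Let $\hat\beta$ be the full-model maximum likelihood estimate. Let $H$ and $\hat H$ be the Fisher and observed information for $\beta$, per observation. Put

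$$\nu=(\log n)^{-1/2},\qquad \hat b=\nu\sqrt n\,\hat\beta,\qquad b^*=\nu\sqrt n\,\beta^*.$$

Define the normalized criterion and its quadratic counterpart by

$$B(\mathcal A)=\frac{\mathrm{BIC}(\mathcal A)+2\log L(\{1,\dots,p\})}{\log n},\qquad 
F_{M,b}(\mathcal A)=|\mathcal A|+\min_{\operatorname{supp}\beta\subseteq\mathcal A}\|b-\beta\|_M^2 .$$

Both equal $p$ at the full model, so values above $2p$ will not matter. We compare such functions by

$$d(F,F')=\max_{\mathcal A}\big|\min\{F(\mathcal A),2p\}-\min\{F'(\mathcal A),2p\}\big|.$$

If $(1-t)M\preceq M'\preceq(1+t)M$ with $t\le1/2$, then

$$d(F_{M,b},F_{M',b})=O(tp),\qquad d(F_{M,b},F_{M,b'})\le3\sqrt p\,\|b-b'\|_M. \tag{1}$$

The second bound holds because $\sqrt{F_{M,b}(\mathcal A)}$ is 1-Lipschitz in $b$ for the norm $\|\cdot\|_M$.

**Lemma 2.2.** Under (A1), there is $\xi\sim N_p(0,I)$, on an extension of the probability space, such that with high probability

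$$(1-\zeta)H\preceq\hat H\preceq(1+\zeta)H,\qquad d(B,F_{H,\hat b})=O(\zeta p),$$

$$\|\hat b-b^*-\nu H^{-1/2}\xi\|_H\le\zeta\sqrt p .$$

If (A2) also holds, there are a constant $K$ and a multiple $S_0$ of $S$, with eigenvalues in $[1/K,K]$, such that

$$H\succeq I/K,\qquad \operatorname{tr}H\le Kp,\qquad \operatorname{rank}(H-S_0^e)\le p^{2/3}+1. \tag{2}$$

A *layer* is a square matrix of order $O(p)$ and operator norm $O(\log p)$ that becomes block diagonal, with blocks of order at most $p^{4/5}$, after separate permutations of its rows and columns. A matrix is *layered* if it is the upper left $p\times p$ corner of a sum of $O(1)$ products of $O(1)$ layers.

**Lemma 2.3.** Under (A1) and (A2), a polynomial-time procedure computes, with high probability, a matrix $\tilde H=\tilde S^e+R$ with the following properties.

1. $\tilde S$ is symmetric and explicitly layered, with eigenvalues in $[1/(2K),2K]$.
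2. $R$ is symmetric, of rank at most $p^{0.68}$.
3. $(1-O(\zeta))H\preceq\tilde H\preceq(1+O(\zeta))H$.

### 2.3. Listing the Nearly Optimal Subsets

**Lemma 2.4.** Let $H$ satisfy (2), let $\tilde H$ be as in Lemma 2.3, and put $\tilde F=F_{\tilde H,\hat b}$. There are increasing families of subsets $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2p}$ and a constant $C$ such that

$$\{\mathcal A:\tilde F(\mathcal A)\le\theta-C\zeta p\}\subseteq\mathcal F_\theta\subseteq\{\mathcal A:\tilde F(\mathcal A)\le\theta+C\zeta p\}.$$

Emptiness of $\mathcal F_\theta$ can be decided in time $\mathcal T_p$, and its members can be listed in time $\mathcal T_p(1+|\mathcal F_\theta|)$.

*Remark.* This lemma is deterministic. The randomness of the data is needed to control the length of the list.

### 2.4. BCS Algorithm

**Algorithm 1. Bisection constraint search**

**Input:** the data and the structural information described after (A2).

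(a) Fit the full model, and compute $\hat b$ and $\tilde H$.

(b) Find by bisection the least $\theta_0$ for which $\mathcal F_{\theta_0}$ is nonempty.

(c) List $\mathcal F_{\theta_1}$, where $\theta_1=\theta_0+\lceil p/(2\log^4p)\rceil$.

(d) Compute the BIC of every listed subset from the original data.

**Output:** a listed subset with the smallest BIC.

## 3. Theoretical Analysis

All proofs are in the Supplementary Materials. The first theorem places only eigenvalue conditions on $H$, and none on $b^*$.

**Theorem 3.1 (Few nearly optimal subsets).** Suppose that $H\succeq I/K$ and that at most $r$ eigenvalues of $H$ exceed $K$. Let $b=b^*+\nu H^{-1/2}\xi$, where $b^*\in\mathbb R^p$, $0<\nu\le1$, and $\xi\sim N_p(0,I)$. For $\varepsilon>0$, put

$$\mathcal N_\varepsilon=\{\mathcal A:F_{H,b}(\mathcal A)\le\min F_{H,b}+\varepsilon p\}.$$

With probability at least $1-\exp\{-\varepsilon^2p/(32\nu^2)\}$, the following holds for every $\rho>0$. The family $\mathcal N_\varepsilon$ is covered by at most $\exp\{C_0\varepsilon p/(\nu\rho)\}$ Hamming balls of radius

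$$8\varepsilon p+4r+4K^2\rho p,$$

where $C_0$ is an absolute constant.

*Remark.* For fixed $K$ and $r=o(p)$, the theorem gives $|\mathcal N_\varepsilon|=2^{o(p)}$ with high probability whenever $\varepsilon=o(\nu)$. This range is sharp. If $H=I$ and $b^*=(1,\dots,1)$, all $2^p$ subsets lie within $\sum_j|b_j^2-1|=O_P(\nu p)$ of the optimum.

**Theorem 3.2 (Exactness and time complexity).** Under (A1) and (A2), with high probability, Algorithm 1 returns an exact minimizer of BIC in time

$$2^{O(p\log\log p/\sqrt{\log p})}.$$

Its list contains every subset whose BIC is within $p/\log^4p$ of the minimum.

*Remark.* The accuracy guarantee of BGS (Ma et al. 2025, Corollary 3.2) requires a counting step with at least order $\sqrt D$ Grover operations on every dataset. BCS is asymptotically faster than every fixed positive power of $D$.

For an unstructured covariance, a simpler argument works at most sample sizes. It does not use Lemma 2.1.

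**Theorem 3.3 (Unstructured covariance).** Fix a model as in (A1) in which $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. There is a set $E$ of sample sizes, depending on the model, with $\sum_{n\in E}1/n=o(\log p)$ and the following property. For every $n\in[p^{1+1/\kappa},p^\kappa]\setminus E$, a classical algorithm finds an exact BIC minimizer with high probability in time

$$2^{O(p\log\log p/(\log p)^{2/3})}.$$

The algorithm needs only $\kappa$ and the data.

*Remark.* The sum of $1/n$ over the whole range has order $\log p$. The set $E$ consists of the sample sizes at which many coefficients are near the selection threshold. Theorem 3.2 covers these sample sizes too.

The last result shows that (A1) and (A2) do not make the problem easy. The *randomized Satisfiability Hypothesis* states that, for every $c>0$, no bounded-error algorithm decides satisfiability of CNF formulas of length $\ell$ in time $O(2^{\ell^{1-c}})$. It is unaffected by the 2026 algorithms (Stearns and Hunt 1990; MIT Hardness Group 2026).

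**Theorem 3.4 (Lower bound).** Assume this hypothesis. There is a $\kappa$ such that, for every $c>0$, no classical algorithm using $2^{O(p^{1-c})}$ bit operations finds a BIC minimizer with probability at least $0.9$ in all models satisfying (A1) and (A2). This holds already for linear regression with $n=p^2$, $\Gamma=0$, and sparse $\Sigma$.

## 4. Application

The linear simulation design of Ma et al. (2025) has $\Sigma_{ij}=0.7^{|i-j|}$. This matrix is Toeplitz with eigenvalues in $[3/17,17/3]$. Theorem 3.2 therefore applies as $p$ and $n$ grow according to (A1), for every coefficient vector and noise level.

Assumption (A2) also permits features expected in marker data. Modules can represent overlapping pathways with dense dependence inside each. The factors can represent global effects such as sequencing depth, and may have eigenvalues of order $p$. With $e=-1$, the sparse type is a Gaussian graphical model on an unknown graph of bounded degree.

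These are statements about idealized models. We do not treat non-Gaussian counts or the weighted likelihood that Ma et al. use for panel design. We report no experiments and make no claim of a gain at present-day values of $p$.

## 5. Conclusion

For the Gaussian regression models of (A1) and (A2), exact best subset selection takes classical subexponential time with high probability. Grover search over subsets thus offers no asymptotic advantage there. The statistical reason is that noise leaves so few nearly optimal models that a coarse search can find them all.

We do not prove a subexponential bound for adversarial data, for ill-conditioned designs, or for an unstructured covariance at every sample size. Nor do we exclude an advantage for other quantum algorithms. For a well-conditioned unstructured covariance, Theorem 3.1 already bounds the number of candidates, and the open problem is to list them.

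## Supplementary Materials

We use Gaussian concentration, Sudakov's inequality, and standard norm bounds for Gaussian and sub-Gaussian matrices (Vershynin 2018).

### A. Proof of Lemma 2.2

Let $\Lambda(\beta)$ be twice the drop in log-likelihood from $\hat\beta$ to $\beta$, with $\sigma$ profiled out in the linear model. Call a quantity *negligible* if it is $O(p^{-c})$ for a constant $c>0$. We show that the following hold with high probability.

(i) $\hat H$ equals $H$ up to a negligible relative error.

(ii) $\Lambda(\beta)$ equals $n\|\beta-\hat\beta\|_H^2$ up to a negligible relative error, whenever either is at most $2p\log n$.

(iii) $\|\sqrt nH^{1/2}(\hat\beta-\beta^*)-\xi\|/\sqrt p$ is negligible.

These imply the first three claims, with (ii) applied at the minimizers defining $B(\mathcal A)$ and $F_{H,\hat b}(\mathcal A)$. Statements (i)–(iii) are invariant under a linear change of coordinates, up to a rotation of $\xi$. We may thus take $\Sigma=I$. The design matrix $X$ then satisfies $\|X^\top X/n-I\|=O(\sqrt{p/n})$.

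*Linear model.* Here $H=I/\sigma^2$ and $\hat H=X^\top X/(n\hat\sigma^2)$, and $\hat\sigma^2/\sigma^2-1$ is negligible. This gives (i). The identity

$$\Lambda(\beta)=n\log(1+\|\beta-\hat\beta\|_{\hat H}^2)$$

gives (ii), because $p\log n/n$ is negligible. For (iii), take $\xi=(X^\top X)^{1/2}(\hat\beta-\beta^*)/\sigma$.

*Logistic model.* Rotate so that $\beta^*=(\alpha,0,\dots,0)$, where $\alpha^2\le\kappa$. Let $w(t)=e^t/(1+e^t)^2$. Then $H=\operatorname{diag}(c_1,c_0,\dots,c_0)$, where $c_0=\mathbb Ew(\alpha Z)$ and $c_1=\mathbb EZ^2w(\alpha Z)$ for a standard normal $Z$. Both numbers lie between positive constants.

Put $J(\beta)=n^{-1}\sum_iw(x_i^\top\beta)x_ix_i^\top$. Sub-Gaussian covariance concentration gives $\|J(\beta^*)-H\|=O(\sqrt{p/n})$.

Let $\varrho=\sqrt{p/n}\log n$, and suppose $\|\beta-\beta^*\|\le\varrho$. Since $\|X(\beta-\beta^*)\|^2\le2n\varrho^2$, at most $k=\lceil2n\varrho\rceil$ rows have $|x_i^\top(\beta-\beta^*)|>\sqrt\varrho$. By a union bound, every submatrix of $k$ rows has squared norm $O(p+k\log n)$. The function $w$ is bounded and 1-Lipschitz, so uniformly on this ball

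$$\|J(\beta)-J(\beta^*)\|=O(\sqrt\varrho+p/n+\varrho\log n).$$

The right side is negligible.

The score at $\beta^*$ is $s=\sum_i(y_i-\pi_i)x_i$, where $\pi_i=\mathbb P(y_i=1\mid x_i)$. Condition on the responses and the first column of $X$. Then $s_2,\dots,s_p$ are iid centered normal variables with variance $\sum_i(y_i-\pi_i)^2$. This variance is $nc_0$ up to a negligible relative error. Also $|s_1|\le\sqrt n\,p^{1/4}$, by Chebyshev's inequality. Standardize $s_2,\dots,s_p$ and add an independent normal first coordinate. The resulting $\xi\sim N_p(0,I)$ makes $\|(nH)^{-1/2}s-\xi\|/\sqrt p$ negligible.

Since $\|s\|=O(\sqrt{np})=o(n\varrho)$, strong concavity on the ball shows that $\hat\beta$ exists and lies within $O(\sqrt{p/n})$ of $\beta^*$. This gives (i). The score equation $n\bar J(\hat\beta-\beta^*)=s$, where $\bar J$ averages $J$ along the segment, gives (iii). Taylor's formula gives (ii) when $\|\beta-\hat\beta\|\le\varrho/2$. Outside that ball, convexity makes both quantities in (ii) at least a constant times $p\log^2n$, which exceeds $2p\log n$.

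*Proof of (2).* Return to the original coordinates. In both models, $H$ lies between two positive constant multiples of $\Sigma$. It also equals $c\Sigma$ plus a matrix of rank at most one, with $c=\sigma^{-2}$ or $c=c_0$. Take $S_0=c^eS$. ∎

### B. Proof of Lemma 2.3

Write $M\simeq M'$ if $M-M'$ is the sum of a matrix of norm $O(\zeta)$ and a matrix of rank at most $p^{2/3}(\log p)^{O(1)}$. This relation is transitive. Among matrices with eigenvalues in $[1/(2K),2K]$, it is preserved by inversion, because $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$.

By (2), at most $p^{2/3}+1$ eigenvalues of $H$ exceed $K$. On the span of the remaining eigenvectors, the compression of $\hat H-H$ has norm at most $K\zeta$. Hence $\hat H\simeq H\simeq S_0^e$.

Obtain $\hat H_0$ from $\hat H$ by lowering all eigenvalues above $2K$ to $2K$. At most $p^{2/3}+1$ eigenvalues change. Thus the computable matrix $M=\hat H_0^e$ satisfies $M\simeq S_0$.

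*Step 1: a linear space of candidates.* We need a known linear space $\mathcal L$ of symmetric matrices that contains $I$ and some $S_1\simeq M$ with eigenvalues in $[1/(2K),2K]$. For the modular and Toeplitz types, take all matrices of that type and $S_1=S_0$.

For the sparse type, write $M-S_0=E_1+E_2$ as in the definition of $\simeq$, with $\|E_1\|\le C\zeta$. Since $\|E_2\|=O(1)$, we have $\|E_2\|_F^2\le p^{2/3}(\log p)^{O(1)}$. Outside a set $U$ of at most $p^{2/3}(\log p)^{O(1)}$ rows, all entries of $M-S_0$ therefore have magnitude at most $2C\zeta$.

Join distinct $i$ and $j$ if $|M_{ij}|>2C\zeta$. Then delete all edges at vertices of degree above $\kappa$. Only vertices of $U$ can have such a degree. Let $\mathcal L$ be the symmetric matrices supported on the diagonal and this graph.

Form $S_1$ from $S_0$ in two steps. First set to zero the off-diagonal entries in the rows and columns of $U$. This keeps the eigenvalues in $[1/K,K]$ and changes $S_0$ by rank at most $2|U|$. Then set to zero the off-diagonal entries of magnitude at most $4C\zeta$. This changes the matrix by norm at most $4C\kappa\zeta$. Every remaining off-diagonal nonzero entry is an edge of the graph, so $S_1$ is as required.

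*Step 2: fitting.* Let $s_i(\cdot)$ denote singular values. For a large constant $C'$, put

$$\Psi(T)=\sum_i\big(s_i(M-T)-C'\zeta\big)_+ .$$

This function is convex, being a maximum of Ky Fan norms minus constants. Moreover, $\Psi(S_1)\le p^{2/3}(\log p)^{O(1)}$. Use the ellipsoid method to minimize $\Psi$, within additive error one, over the matrices in $\mathcal L$ with eigenvalues in $[1/(2K),2K]$. Call the result $\tilde S$.

At most $\Psi(\tilde S)/\zeta$ singular values of $M-\tilde S$ exceed $(C'+1)\zeta$. Hence $\tilde S\simeq M$ and $\tilde S^e\simeq\hat H$. Let $R$ be the best symmetric approximation to $\hat H-\tilde S^e$ of rank at most $p^{0.68}$. Then $\|\tilde H-\hat H\|=O(\zeta)$. Since $H\succeq I/K$, properties 2 and 3 follow.

*Step 3: layers.* In the modular case, let $\mathcal P_k$ retain the diagonal blocks of the $k$th partition. This operation does not increase the operator norm. The identity

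$$\tilde S=\sum_k\mathcal P_k\prod_{l<k}(1-\mathcal P_l)\,\tilde S$$

writes $\tilde S$ as a sum of layers. The sparse case reduces to this one by splitting the graph into at most $2\kappa$ matchings.

In the Toeplitz case, write $\tilde S_{jl}=t_{j-l}$. Let $m=\lceil\sqrt{2p}\rceil$, and embed $\tilde S$ in a circulant matrix of order $m^2$ by padding with zeros. The circulant's eigenvalues have the form $\sum_{|k|<p}t_ke^{\mathrm ik\omega}$. We claim that they are $O(\log p)$.

Test $\tilde S$ against the vector $(e^{\mathrm ij\omega})_j$ restricted to two intervals of length $h$. This gives

$$\Big|\sum_k\phi(k)t_ke^{\mathrm ik\omega}\Big|\le\|\tilde S\|$$

for every tent function $\phi(k)=(1-|k-k_0|/h)_+$ with $|k_0|+h\le p$.

The constant one on $\{|k|<p\}$ is a combination of $O(\log p)$ such tents with coefficients in $[0,1]$. Indeed, subtracting the tent with $k_0=0$ and $h=p$ leaves a linear ramp on each side. From a ramp on $h$ points, subtract the multiple of a tent of half-width $\lfloor h/2\rfloor$ that agrees with its initial part. This leaves a ramp on $\lceil h/2\rceil$ points, and we repeat. The claim follows.

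The unitary Fourier matrix of order $m^2$ is a product of two unitary layers with blocks of order $m$ (Cooley and Tukey 1965). So the circulant is a product of five complex layers. Separating real and imaginary parts doubles all orders and proves property 1. ∎

### C. Proof of Lemma 2.4

Let $\delta$ be a negative power of $\log p$. Define $\tilde S[w]$ by padding $w$ with zeros and applying the layers of each product in turn, rounding to $\delta\mathbb Z$ after every layer. Then add the outputs and keep the first $p$ coordinates.

Each rounding error has norm $O(\delta\sqrt p)$ and is magnified by at most a fixed power of $\log p$. We can therefore fix $\delta\le\zeta$ so that $\|\tilde S[w]-\tilde Sw\|\le\zeta\sqrt p$.

Put $\mathcal A$ in $\mathcal F_\theta$ if there are $u\in\hat b+(\delta\mathbb Z)^p$ and $v\in(\delta\mathbb Z)^p$ satisfying the following, for a large constant $C_1$.

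(i) $u_j=\hat b_j$ for $j\notin\mathcal A$.

(ii) $\|u\|^2+\|v\|^2\le C_1p$.

(iii) $\|\tilde S[u]-v\|^2\le C_1\zeta^2p$ if $e=1$, and $\|\tilde S[v]-u\|^2\le C_1\zeta^2p$ if $e=-1$.

(iv) $|\mathcal A|+u^\top v+u^\top Ru\le\theta$.

The left sides of (ii)–(iv) are evaluated within error one by the fixed procedure below. The families increase with $\theta$.

*The two inclusions.* Conditions (ii) and (iii) give $\|v-\tilde S^eu\|=O(\zeta\sqrt p)$ and hence

$$u^\top v+u^\top Ru=\|u\|_{\tilde H}^2+O(\zeta p). \tag{3}$$

With (i) and (iv), this proves the right inclusion.

Conversely, suppose $\tilde F(\mathcal A)\le\theta-C\zeta p$, and let $\beta$ attain the minimum defining $\tilde F(\mathcal A)$. Round its coordinates to $\delta\mathbb Z$ independently and without bias, so that zeros stay zero. The expected increase in $\|\hat b-\beta\|_{\tilde H}^2$ is at most $\delta^2\operatorname{tr}\tilde H=O(\zeta p)$.

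Fix an outcome $\beta'$ with no larger increase. Let $u=\hat b-\beta'$, and let $v$ be the nearest grid point to $\tilde S^eu$. Since $\tilde H\succeq I/(2K)$, we have $\|u\|^2=O(p)$. Conditions (i)–(iii) follow. Condition (iv) follows from (3) when $C$ is large.

*Encoding the vectors.* We store $u$, $v$, and the rounded output of every layer. These are $O(1)$ vectors of dimension $O(p)$. Apart from a known offset with entries in $[0,\delta)$, each equals $\delta k$ for an integer vector with $\|k\|\le\sqrt p(\log p)^{C_2}$.

Take $Q=\lceil2(\log p)^{C_2+1}\rceil$, and write $k=Qh+l$ with integer vectors $h,l$ and $|l_j|\le Q/2$. Then

$$\|h\|_1\le\|h\|^2\le4\|k\|^2/Q^2\le p/\log^2p .$$

There are $2^{O(p/\log p)}$ possibilities for all the vectors $h$, and we try each. The remaining unknowns are the indicators of $\mathcal A$ and the vectors $l$. They occupy $O(p\log\log p)$ bits.

*Encoding the constraints.* Condition (i) takes one constraint per coordinate. Each layer takes one constraint per block, of arity $O(p^{4/5}\log\log p)$.

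Write $u^\top Ru=\sum_k\lambda_k(q_k^\top u)^2$ with unit eigenvectors $q_k$. Here $|\lambda_k|=O(p)$. Conditions (ii)–(iv) then depend on at most $p^{0.68}+4$ sums over $j$. In each sum, the $j$th term depends only on the $j$th coordinates of the stored vectors and on whether $j\in\mathcal A$.

Split the coordinates into $\lceil p^{1/5}\rceil$ groups of size $O(p^{4/5})$. For each group, one constraint records all its partial sums in auxiliary variables, using $O(\log p)$ bits per sum. A final constraint, of arity $O(p^{0.88}\log p)$, reads the partial sums and tests (ii)–(iv).

All encodable quantities are polynomially bounded. Thus $O(\log p)$ bits suffice for these sums and for the real parameters, without affecting the estimates above.

After padding, the instance has $N=\Theta(p\log\log p)$ variables, total arity $O(N)$, and maximum arity below $N^{9/10}$. Lemma 2.1 decides it in time $\mathcal T_p$.

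To list the subsets, fix their indicators one at a time and abandon unsatisfiable branches. For each choice of the vectors $h$, this uses $O(p(1+|\mathcal F_\theta|))$ solver calls. The factor $2^{O(p/\log p)}$ is absorbed in $\mathcal T_p$. ∎

### D. Proof of Theorem 3.1

Put $z=H^{1/2}b=\mu+\nu\xi$, where $\mu=H^{1/2}b^*$. Let $V_{\mathcal A}$ be the span of the columns of $H^{1/2}$ indexed by $\mathcal A$. Let $m_{\mathcal A}=H^{1/2}\beta^{\mathcal A}$ be the projection of $z$ on $V_{\mathcal A}$. Then

$$F_{H,b}(\mathcal A)=|\mathcal A|+\|z-m_{\mathcal A}\|^2.$$

Write $f(z)$ for the minimum over $\mathcal A$. We have $0\le f\le p$, and $\sqrt f$ is 1-Lipschitz. Hence $f$ is $2\sqrt p$-Lipschitz.

*Step 1: the nearly optimal fits have small Gaussian width.* Let $g\sim N_p(0,I)$ be independent of $\xi$, and put $s=\sqrt{\varepsilon\nu}$. For every $\mathcal A\in\mathcal N_\varepsilon$,

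$$f(z+sg)\le|\mathcal A|+\|z+sg-m_{\mathcal A}\|^2\le f(z)+\varepsilon p+2s\langle g,z-m_{\mathcal A}\rangle+s^2\|g\|^2 .$$

Define

$$W=\mathbb E_g\max_{\mathcal A\in\mathcal N_\varepsilon}\langle g,m_{\mathcal A}\rangle,\qquad \psi(z)=f(z)-\mathbb E_gf(z+sg).$$

Choosing the best $\mathcal A$ for each $g$ and averaging gives

$$2sW\le\varepsilon p+s^2p+\psi(z).$$

Now $z+sg$ has the law of $\mu+\sqrt{\nu^2+s^2}\,\xi$. Therefore

$$\mathbb E\psi(z)\le2\sqrt p\,\big(\sqrt{\nu^2+s^2}-\nu\big)\,\mathbb E\|\xi\|\le s^2p/\nu=\varepsilon p .$$

As a function of $\xi$, the quantity $\psi$ is $4\nu\sqrt p$-Lipschitz. Gaussian concentration gives $\psi\le2\varepsilon p$ with the probability stated in the theorem. On this event, $W\le2p\sqrt{\varepsilon/\nu}$.

Sudakov's inequality says that a set of Gaussian width $W$ contains at most $\exp\{O(W^2/a^2)\}$ points at mutual distances above $a$. Take a maximal such collection of fits with $a^2=\rho p$. It has at most $\exp\{C_0\varepsilon p/(\nu\rho)\}$ members, and every nearly optimal fit is within $\sqrt{\rho p}$ of one of them.

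*Step 2: a nearly optimal subset has few small coefficients.* Fix $\mathcal A\in\mathcal N_\varepsilon$, and let

$$T_{\mathcal A}=\{j\in\mathcal A:|\beta_j^{\mathcal A}|\le1/(2\sqrt K)\}.$$

For $\tau\in[-1,1]^{T_{\mathcal A}}$, let $h$ have coordinates $\tau_j\beta_j^{\mathcal A}$ on $T_{\mathcal A}$ and zero elsewhere. Require $h$ to be orthogonal to the eigenvectors of $H$ with eigenvalues above $K$. This imposes at most $r$ homogeneous equations on $\tau$.

A vertex of the resulting polytope has at least $|T_{\mathcal A}|-r$ coordinates equal to $\pm1$. Changing its sign if necessary, at least half of these equal $-1$. Remove those indices from $\mathcal A$ to obtain $\mathcal A'$, which supports $\beta^{\mathcal A}+h$.

The vector $H^{1/2}h$ lies in $V_{\mathcal A}$, so it is orthogonal to $z-m_{\mathcal A}$. Also $\|h\|_H^2\le K\|h\|^2\le|T_{\mathcal A}|/4$. Thus

$$F_{H,b}(\mathcal A')\le F_{H,b}(\mathcal A)-\frac{|T_{\mathcal A}|-r}{2}+\frac{|T_{\mathcal A}|}{4}.$$

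Near optimality forces $|T_{\mathcal A}|\le4\varepsilon p+2r$.

*Step 3: close fits have close supports.* Suppose that $\mathcal A,\mathcal A'\in\mathcal N_\varepsilon$ and $\|m_{\mathcal A}-m_{\mathcal A'}\|^2\le\rho p$. Then $\|\beta^{\mathcal A}-\beta^{\mathcal A'}\|^2\le K\rho p$. Each index of $\mathcal A\triangle\mathcal A'$ outside $T_{\mathcal A}\cup T_{\mathcal A'}$ contributes more than $1/(4K)$ to this squared distance. Hence

$$|\mathcal A\triangle\mathcal A'|\le8\varepsilon p+4r+4K^2\rho p .$$

Together with Step 1, this proves the theorem. ∎

### E. Proof of Theorem 3.2

Let $b=b^*+\nu H^{-1/2}\xi$, with $\xi$ from Lemma 2.2. By Lemmas 2.2 and 2.3 and (1), with high probability, the functions $B$, $\tilde F$, and $F_{H,b}$ are pairwise at distance $O(\zeta p)$. Lemma 2.4 gives $\theta_0=\min\tilde F+O(\zeta p)$.

Put $\varepsilon=(\log p)^{-4}$, so that $\zeta=o(\varepsilon)$. A subset whose BIC is within $p/\log^4p$ of the minimum has $B\le\min B+O(\zeta p)$. It therefore belongs to $\mathcal F_{\theta_1}$. This proves exactness and the claim about the list.

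The same comparisons give $\mathcal F_{\theta_1}\subseteq\mathcal N_\varepsilon$. Apply Theorem 3.1 with $r=p^{2/3}+1$ and $\rho=(\log p)^{-2}$, noting that $\nu\asymp(\log p)^{-1/2}$. With high probability, $\mathcal N_\varepsilon$ is covered by $\exp\{O(p/\log^{3/2}p)\}$ balls of radius $O(p/\log^2p)$.

A ball of radius $a$ has at most $(p+1)^a$ members. Hence $|\mathcal F_{\theta_1}|\le2^{O(p/\log p)}$, and steps (a)–(d) take total time $\mathcal T_p$. ∎

### F. Proof of Theorem 3.3

As in Section A, $H$ has eigenvalues in $[1/K,K]$ for a constant $K$. Let $h=(\log p)^{1/3}$. Call $j$ *borderline* at sample size $n$ if $1/h\le|b_j^*|\le2h$.

For fixed $j$, the sample sizes at which it is borderline have $\sum1/n=O(\log\log p)$. Let $E$ consist of the sample sizes with more than $p/h^2$ borderline indices. Summing over $j$ gives

$$\sum_{n\in E}1/n=O(h^2\log\log p)=o(\log p).$$

Let $n\notin E$. With high probability, Lemma 2.2 gives $\|\hat b-b^*\|^2=O(p/\log p)$. Define

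$$\mathcal A_0=\{j:|b_j^*|\ge1/h\},\qquad \mathcal A_1=\{j:|\hat b_j|>h\}.$$

Then $|\mathcal A_0|\le|\mathcal A_1|+O(p/h^2)$ and $\sum_{j\notin\mathcal A_0}\hat b_j^2=O(p/h^2)$. Therefore

$$\min F_{H,\hat b}\le|\mathcal A_1|+O(p/h^2).$$

Once $h^2\ge2K$, every subset satisfies

$$F_{H,\hat b}(\mathcal A)\ge|\mathcal A|+2|\mathcal A_1\setminus\mathcal A|=|\mathcal A_1|+|\mathcal A\triangle\mathcal A_1|.$$

Since $d(B,F_{H,\hat b})=O(\zeta p)$, every BIC minimizer is within Hamming distance $O(p/h^2)$ of the observable set $\mathcal A_1$. This ball has $2^{O(p\log h/h^2)}$ members, and the algorithm fits them all. ∎

### G. Proof of Theorem 3.4

We use the nearly linear PCP theorem of Dinur (2007), followed by the linear-size reductions of Papadimitriou and Yannakakis (1991). They give constants $\Delta$ and $\gamma>0$ with the following property. In polynomial time, a formula of length $\ell$ is mapped to an integer $k$ and a graph with $p\le\ell(\log\ell)^{O(1)}$ vertices and maximum degree at most $\Delta$. The independence number $\alpha$ is at least $k$ if the formula is satisfiable, and at most $k-\gamma p$ otherwise.

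Let $G$ be the adjacency matrix and put $a=1/(3\Delta)$. Take

$$\Sigma=I+aG,\qquad \sigma=1,\qquad n=p^2,\qquad b^*=(1-a)^{-1/2}\Sigma^{-1}\mathbf 1 .$$

This model satisfies (A1) and (A2) with $\kappa=\Delta+1$.

Let $m(\mathcal A)$ be the number of edges inside $\mathcal A$, and let $M=G_{\mathcal A\mathcal A}$. We have

$$(I+aM)^{-1}=I-aM+a^2M(I+aM)^{-1}M .$$

Since $\|(I+aM)^{-1}\|\le3/2$ and $\|M\mathbf 1\|^2\le2\Delta m(\mathcal A)$, it follows that $\mathbf 1^\top(I+aM)^{-1}\mathbf 1\le|\mathcal A|-a\,m(\mathcal A)$. Consequently,

$$F_{\Sigma,b^*}(\mathcal A)=\|b^*\|_\Sigma^2+|\mathcal A|-\frac{\mathbf 1^\top(I+aM)^{-1}\mathbf 1}{1-a}\ \ge\ \|b^*\|_\Sigma^2-\frac a{1-a}\big(|\mathcal A|-m(\mathcal A)\big),$$

with equality for independent sets. Deleting one endpoint of each edge shows that $|\mathcal A|-m(\mathcal A)\le\alpha$. Hence

$$\min F_{\Sigma,b^*}=\|b^*\|_\Sigma^2-\frac{a\alpha}{1-a}.$$

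Lemma 2.2 and (1) give $d(B,F_{\Sigma,b^*})=O(p/\sqrt{\log p})$ with high probability. Evaluating $F_{\Sigma,b^*}$ at a BIC minimizer therefore determines $\alpha$ within $o(p)$, which decides the formula.

The data can be simulated to any required number of digits with polynomial overhead. An algorithm using $2^{O(p^{1-c})}$ bit operations would thus decide satisfiability, with bounded error, in time $O(2^{\ell^{1-c/2}})$. This contradicts the hypothesis. ∎

## References

Anthropic (2026), "A $2^{o(n)}$-Time Algorithm for 3-SAT," preprint.

Beier, R., and Vöcking, B. (2006), "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing*, 35, 855–881.

Bertsimas, D., King, A., and Mazumder, R. (2016), "Best Subset Selection via a Modern Optimization Lens," *The Annals of Statistics*, 44, 813–852.

Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer.

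Cooley, J. W., and Tukey, J. W. (1965), "An Algorithm for the Machine Calculation of Complex Fourier Series," *Mathematics of Computation*, 19, 297–301.

Das, A., and Kempe, D. (2008), "Algorithms for Subset Selection in Linear Regression," in *Proceedings of STOC*, 45–54.

Del Pia, A., Dey, S. S., and Weismantel, R. (2020), "Subset Selection in Sparse Matrices," *SIAM Journal on Optimization*, 30, 1173–1190.

Dinur, I. (2007), "The PCP Theorem by Gap Amplification," *Journal of the ACM*, 54, article 12.

Dürr, C., and Høyer, P. (1996), "A Quantum Algorithm for Finding the Minimum," arXiv:quant-ph/9607014.

Furnival, G. M., and Wilson, R. W. (1974), "Regressions by Leaps and Bounds," *Technometrics*, 16, 499–511.

Gupte, A., and Vaikuntanathan, V. (2021), "The Fine-Grained Hardness of Sparse Linear Regression," arXiv:2106.03131.

Jabal Ameli, A., Mohrin, N., Nederlof, J., and Wang, S. (2026), "A Subexponential-Time Algorithm for the Traveling Salesperson Problem," arXiv:2612.27184.

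Ma, P., Chen, Y., Lu, H., and Zhong, W. (2025), "Bisection Grover's Search Algorithm and Its Application in Analyzing CITE-seq Data," *Journal of the American Statistical Association*, 120, 52–63.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. (2026), "ETH is Dead, Long Live SH," arXiv:2611.02650.

Natarajan, B. K. (1995), "Sparse Approximate Solutions to Linear Systems," *SIAM Journal on Computing*, 24, 227–234.

OpenAI (2026), "The Exponential Time Hypothesis Is False," preprint, github.com/openai/math.

Papadimitriou, C. H., and Yannakakis, M. (1991), "Optimization, Approximation, and Complexity Classes," *Journal of Computer and System Sciences*, 43, 425–440.

Stearns, R. E., and Hunt, H. B. (1990), "Power Indices and Easier Hard Problems," *Mathematical Systems Theory*, 23, 209–225.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

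Zhong, W., et al. (2021), "Best Subset Selection: Statistical Computing Meets Quantum Computing," arXiv:2107.08359.

Zhu, J., Wen, C., Zhu, J., Zhang, H., and Wang, X. (2020), "A Polynomial Algorithm for Best-Subset Selection Problem," *Proceedings of the National Academy of Sciences*, 117, 33117–33123.
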